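\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{myas}{Assumption}
\newtheorem{myprob}{Problem}
\theoremstyle{definition}
\newtheorem{myrem}{Remark}
\newcommand{\U}{\mathcal U}
\newcommand{\tr}{\mathsf T}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\wt}{\tilde w_{\max}}
\newcommand{\wh}{\hat w_{\max}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A Short Convergence Proof for Event-Triggered\\
Nonlinear Model Predictive Control with Intermittent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Hashimoto,
Adachi and Dimarogonas for event-triggered model predictive control with a
shrinking horizon. The theorem concerns continuous-time plants that are globally
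Lipschitz in the state, have input constraints but no state constraints, and
admit a local linear stabilizing controller. For a feasible initial state and
additive disturbances below an explicit bound, it guarantees that the state lies
in a local set around the origin from a prescribed time onwards. The original
proof shows that the event-triggered conditions keep the prediction error below
a threshold, and then uses that threshold to obtain feasibility. We remove both
steps by saturating the local controller in the feasible control candidate. One
Gronwall estimate and one scalar differential inequality then give recursive
feasibility and invariance. The algorithm and all constants are unchanged.
\end{abstract}

\section{Introduction}
Model Predictive Control (MPC) computes its input by repeatedly solving an
Optimal Control Problem (OCP). Event-triggered MPC saves computation by following
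the current plan until a test on the measured state asks for a new one. Its
analysis has to show that each new OCP is feasible in spite of disturbances, and
that the successive plans bring the state to its target.

One way to obtain convergence is to shorten the prediction horizon at each update.
In \cite{mm}, a variable horizon and a reduced terminal set were combined with a
switch to a local controller. In \cite{had15,had17}, Hashimoto, Adachi and
Dimarogonas based event-triggered strategies on the time $T_k^*$ that the $k$th
plan needs to reach the terminal set. The main result of \cite{had17}, Theorem~2
there, treats input-constrained plants that are globally Lipschitz in the state
and have a local linear stabilizing controller. If the first OCP is feasible and
the disturbance obeys an explicit bound, the state is brought into a local set
$\Phi$ within the time $T_0^*/\alpha$ and is kept there; here $\alpha\in(0,1)$ is
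the rate at which the horizon is shortened. Later work has considered other
schemes of this kind. In \cite{sun19}, an adaptive horizon was used for
self-triggered control in discrete time. In \cite{hu}, state constraints and
sample-and-hold inputs were treated. The terminal constraint was dropped in
\cite{sun22}, and learned dynamics were considered in \cite{onoue}. For the
theorem of \cite{had17} itself, we know of no proof simpler than the original.

In this paper, we prove that theorem without analyzing the event-triggered test.
The control candidate of \cite{had17} follows the previous plan and then applies
the local controller $Kx$, which is known to be admissible only in $\Phi$. The
candidate trajectory must therefore be shown to arrive in $\Phi$. This takes three
error estimates: one to find a sufficient threshold on the prediction error, one
to keep the error below it until the first measurement, and one to do so between
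later measurements. A fourth error estimate, a Lyapunov comparison and the
monotonicity of an auxiliary function then yield the terminal constraint.
Invariance of $\Phi$ requires a separate computation.

Our candidate evaluates the local controller at the nearest point of the terminal
set. It is admissible everywhere, so the first three estimates disappear. What is
left is one Gronwall estimate and one differential inequality for the distance to
a ball, and the same inequality gives the invariance of $\Phi$. The proof
consequently applies to every update rule whose inter-event times lie between
$\min\{\delta,T_k^*\}$ and $T_k^*$ for a fixed $\delta>0$.

The use of the control that belongs to the nearest point of a target is classical.
It is the idea behind extremal aiming \cite{ks} and proximal aiming
\cite[Chapter~4]{clsw}, and behind estimates of the reaching time under Petrov's
condition; see \cite{cw} and \cite[Chapter~8]{cs}. Lemma~\ref{lem:sat} below is an
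elementary instance, which we prove in full. The summation of the horizon
decrements is taken from \cite{had17}. Our contribution is to show that this choice
of candidate makes the error threshold unnecessary under exactly the disturbance
bound of \cite{had17}.

Section~2 sets up the problem and Section~3 proves feasibility. Section~4 recalls
the algorithm, and Section~5 proves the convergence theorem. Section~6 contains an
example, on which the proof does not depend, and Section~7 concludes.

\medskip\noindent
\textbf{Notations.} We write $P\succ0$ if $P$ is symmetric and positive definite,
$\lambda_{\min}(P)$ for its least eigenvalue, and $\|x\|_P=(x^\tr Px)^{1/2}$. For
the matrix $P_f$ fixed in Section~2, we abbreviate $|x|=\|x\|_{P_f}$ and
$\langle x,y\rangle=x^\tr P_fy$. Controls and disturbances are piecewise
continuous, and differential relations hold almost everywhere.

\section{Problem formulation}
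\subsection{Dynamics and optimal control problem}
The plant is
\begin{equation}\label{sys}
\dot x(t)=f(x(t),u(t))+w(t),\qquad u(t)\in\U,\qquad t\ge t_0,
\end{equation}
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and disturbance
$w\in\mathbb R^n$. The following hypotheses are contained in those of \cite{had17}.

\begin{myas}\label{as1}
(i) $\U$ is compact and contains $0$; (ii) $f$ is continuously differentiable and
$f(0,0)=0$; (iii) the pair $A=\partial_xf(0,0)$, $B=\partial_uf(0,0)$ is
stabilizable.
\end{myas}

Fix weights $Q\succ0$ and $R\succ0$, and put $Q_K=Q+K^\tr RK$ for a gain $K$. The
local controller $\kappa(x)=Kx$ comes from the standard construction of \cite{ca},
whose short proof is included in the Appendix.

\begin{mylem}\label{lem:local}
Let Assumption~\ref{as1} hold, with $0$ in the interior of $\U$. Then there are
$K$, $P_f\succ0$ and $\varepsilon>0$ such that
\begin{equation}\label{local}
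Kx\in\U,\qquad 2x^\tr P_ff(x,Kx)\le-\tfrac12x^\tr Q_Kx
\qquad\text{for all }x\in\Phi:=\{x:|x|\le\varepsilon\}.
\end{equation}
\end{mylem}

The interior point condition is used tacitly in \cite{had17}. Its only purpose is
to produce a triple $(K,P_f,\varepsilon)$, which is needed to define the
algorithm. We allow any such triple, and impose the Lipschitz condition of
\cite{had17}.

\begin{myas}\label{as2}
The triple $(K,P_f,\varepsilon)$ satisfies \eqref{local}, and there is $L\ge0$
such that $|f(x,u)-f(y,u)|\le L|x-y|$ for all $x,y\in\mathbb R^n$ and $u\in\U$.
\end{myas}

With $\mu=\frac14\lambda_{\min}(P_f^{-1/2}Q_KP_f^{-1/2})>0$, condition
\eqref{local} gives
\begin{equation}\label{inward}
\langle x,f(x,Kx)\rangle\le-\mu|x|^2,\qquad x\in\Phi .
\end{equation}
Fix $0<\varepsilon_f<\varepsilon$, $0<\alpha<1$ and $T_0>0$, and let
$\Phi_f=\{x:|x|\le\varepsilon_f\}$. The update times are $t_0<t_1<\cdots$, and
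$\Delta_k=t_{k+1}-t_k$. Whenever $x(t_k)\notin\Phi$, the controller solves the
following problem.

\begin{myprob}[OCP]\label{ocp}
Minimize $\int_{t_k}^{t_k+T_k}(\|\hat x\|_Q^2+\|u\|_R^2)\dd\xi$ subject to
\[
\dot{\hat x}=f(\hat x,u),\qquad \hat x(t_k)=x(t_k),\qquad u(\xi)\in\U,\qquad
\hat x(t_k+T_k)\in\Phi_f .
\]
\end{myprob}

Denote the solution by $(u^*,\hat x^*)$, and let $T_k^*\in(0,T_k]$ satisfy
$|\hat x^*(t_k+T_k^*)|=\varepsilon_f$. Such a time exists by continuity, and any
choice will do. The next horizon is
\begin{equation}\label{horizon}
T_{k+1}=T_k^*-\alpha\Delta_k .
\end{equation}
In particular, $T_k^*\le T_0^*$ for all $k$. We write $\mathcal X(T_0)$ for the set
of initial states at which Problem~\ref{ocp} is feasible with horizon $T_0$. In
our notation, the two disturbance bounds of \cite{had17} are
\begin{equation}\label{bounds}
\wh=\mu\varepsilon,\qquad \wt=(1-\alpha)\mu\varepsilon_f\,e^{-LT_0^*}.
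\end{equation}

\begin{myrem}
As in \cite{had17}, the solver is understood to return a solution whenever the
constraints can be met. Optimality is never used below, so $(u^*,\hat x^*)$ may be
any feasible pair.
\end{myrem}

\section{Feasibility analysis}
In this section we show that feasibility passes from one update to the next. For
$0<r\le\varepsilon$, define the saturated controller
\[
\kappa_r(x)=\frac{Kx}{\max\{1,|x|/r\}} .
\]
It is Lipschitz, equals $\kappa$ on the ball $|x|\le r$, and takes values in $\U$
on all of $\mathbb R^n$. The field $f(x,\kappa_r(x))$ is locally Lipschitz and, by
Assumption~\ref{as2}, has linear growth. The solutions below are therefore unique
and exist for all future times.

\begin{mylem}\label{lem:sat}
Under Assumptions~\ref{as1} and~\ref{as2}, let $\dot y=f(y,\kappa_r(y))+v$ on
$[0,b]$, where $0<r\le\varepsilon$ and $|v(t)|\le\nu\le\mu r$. Then
\[
|y(0)|-r\le(\mu r-\nu)\int_0^be^{-Ls}\dd s
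\qquad\Longrightarrow\qquad |y(b)|\le r .
\]
\end{mylem}

\begin{proof}
Where $|y|>r$, put $p=y/|y|$ and $z=rp\in\Phi$. Then $\kappa_r(y)=Kz$ and
$|y-z|=|y|-r$, so \eqref{inward} and the Lipschitz condition give
\[
\frac{\mathrm d}{\mathrm dt}|y|
=\langle p,f(z,Kz)\rangle+\langle p,f(y,Kz)-f(z,Kz)\rangle+\langle p,v\rangle
\le-\mu r+L(|y|-r)+\nu .
\]
Thus $g(t)=e^{-Lt}(|y(t)|-r)$ satisfies $\dot g\le-(\mu r-\nu)e^{-Lt}\le0$
wherever $g>0$. In particular, $g$ cannot rise from zero to a positive value. If
$g(b)$ were positive, then $g$ would be positive on all of $[0,b]$, and
integration would give $g(b)\le g(0)-(\mu r-\nu)\int_0^be^{-Ls}\dd s\le0$, a
contradiction.
\end{proof}

The next result is Theorem~1 of \cite{had17} without its hypothesis
\begin{equation}\label{threshold}
|x(t_{k+1})-\hat x^*(t_{k+1})|\le(\varepsilon-\varepsilon_f)e^{-LT_k^*}.
\end{equation}

\begin{mythm}\label{thm:feas}
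Under Assumptions~\ref{as1} and~\ref{as2}, suppose that Problem~\ref{ocp} has been
solved at $t_k$ and that $u^*$ is applied on $[t_k,t_{k+1})$. If
$0<\Delta_k\le T_k^*$ and $|w|\le\wt$ on that interval, then Problem~\ref{ocp} is
feasible at $t_{k+1}$.
\end{mythm}

\begin{proof}
Shift time so that $t_k=0$, and write $T=T_k^*$, $\Delta=\Delta_k$ and
$b=(1-\alpha)\Delta$. By \eqref{horizon}, the new prediction interval is
$[\Delta,T+b]$. Let $\bar x=x$ on $[0,\Delta]$, and continue $\bar x$ without
disturbance under the control
\[
\bar u(\xi)=
\begin{cases}
u^*(\xi),&\Delta\le\xi\le T,\\
\kappa_{\varepsilon_f}(\bar x(\xi)),&T<\xi\le T+b .
\end{cases}
\]
This control takes values in $\U$, so only the terminal constraint has to be
checked.

On $[0,T]$, the trajectories $\bar x$ and $\hat x^*$ have the same initial state
and the same input. Their distance $d$ therefore satisfies $d(0)=0$ and
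$\dot d\le Ld+\wt\mathbf 1_{[0,\Delta]}$. Integrating this inequality and using
$|\hat x^*(T)|=\varepsilon_f$, we obtain
\begin{equation}\label{chain}
|\bar x(T)|-\varepsilon_f
\le\wt\int_0^\Delta e^{L(T-s)}\dd s
\le(1-\alpha)\mu\varepsilon_f\int_0^\Delta e^{-L(1-\alpha)s}\dd s
=\mu\varepsilon_f\int_0^be^{-Ls}\dd s .
\end{equation}
The second inequality uses \eqref{bounds}, $T\le T_0^*$ and $s\ge(1-\alpha)s$.
Lemma~\ref{lem:sat}, applied to $y(t)=\bar x(T+t)$ with $r=\varepsilon_f$ and
$\nu=0$, now gives $\bar x(T+b)\in\Phi_f$.
\end{proof}

\section{Event-triggered strategy}
We now recall the strategy of \cite{had17}. Fix $0<\gamma\le1$ and put
\[
\Delta_k^{\min}=\frac1L\ln\left(1+
\frac{L(\varepsilon-\varepsilon_f)e^{L(T_0^*-T_k^*)}}{(1-\alpha)\mu\varepsilon_f}
\right),\qquad \delta_k^*=\gamma\Delta_k^{\min}.
\]
When $L=0$, quotients by $L$ are read as limits.

\medskip\noindent
\textbf{Algorithm 1 (Event-triggered MPC, \cite{had17}).} At each update time
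$t_k$:
\begin{enumerate}
\item If $x(t_k)\in\Phi$, stop updating and use $\kappa$ from then on. Otherwise,
obtain $u^*$, $\hat x^*$ and $T_k^*$ from Problem~\ref{ocp}, and apply $u^*$ until
the time $t_{k+1}$ given by (ii) or (iii).
\item If $T_k^*<\Delta_k^{\min}$, take $t_{k+1}=t_k+T_k^*$.
\item If $T_k^*\ge\Delta_k^{\min}$, measure the state at $t=t_k+j\delta_k^*$ for
$j=1,2,\dots$, and take as $t_{k+1}$ the first of these times at which one of the
following conditions fails:
\begin{gather}
|x(t)-\hat x^*(t)|<(\varepsilon-\varepsilon_f)e^{-L(T_k^*+\delta_k^*)}
-\frac{\wt}{L}\bigl(1-e^{-L\delta_k^*}\bigr),\label{test1}\\
(j+1)\delta_k^*\le T_k^*.\label{test2}
\end{gather}
\end{enumerate}

All that we need from steps (ii) and (iii) is that
\begin{equation}\label{window}
\min\{\delta,T_k^*\}\le\Delta_k\le T_k^*
\qquad\text{for some $\delta>0$ independent of $k$.}
\end{equation}
This is immediate in step (ii). In step (iii), condition \eqref{test2} eventually
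fails, so $\Delta_k=j\delta_k^*$ for some $j\ge1$. The lower bound holds with
$\delta=\gamma\Delta_0^{\min}$, because $T_k^*\le T_0^*$. The upper bound follows
from $\delta_k^*\le\Delta_k^{\min}\le T_k^*$ if $j=1$, and from \eqref{test2} at
the previous measurement if $j>1$. Condition \eqref{test1} plays no further role.

\section{Stability analysis}
We can now prove Theorem~2 of \cite{had17}, for Algorithm~1 and for the other
update rules that satisfy \eqref{window}.

\begin{mythm}\label{thm:main}
Let Assumptions~\ref{as1} and~\ref{as2} hold, let $x(t_0)\in\mathcal X(T_0)$, and
let $|w(t)|\le\min\{\wh,\wt\}$ for all $t\ge t_0$. Control \eqref{sys} by
Algorithm~1, in which steps (ii) and (iii) may be replaced by any rule satisfying
\eqref{window}. Then every OCP that arises is feasible, the switch to $\kappa$
occurs at an update time $t_N\le t_0+T_0^*/\alpha$, and $x(t)\in\Phi$ for all
$t\ge t_N$.
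\end{mythm}

If $x(t_0)\in\Phi$, no OCP is solved. In that case $N=0$ and only $|w|\le\wh$ is
required.

\begin{proof}
By Theorem~\ref{thm:feas} and induction, every update with $x(t_k)\notin\Phi$ has
a feasible OCP and is followed by another update. Summing \eqref{horizon}, with
$T_j^*\le T_j$ and $\Delta_k\le T_k^*$, gives
\[
0<T_{k+1}\le T_0^*-\alpha(t_{k+1}-t_0).
\]
Hence all update times precede $t_0+T_0^*/\alpha$.

Let $M>0$ bound $|f|$ on the compact set $\Phi\times\U$. A plan that starts outside
$\Phi$ must cross the shell $\varepsilon_f\le|x|\le\varepsilon$, where its speed is
at most $M$. Thus
\begin{equation}\label{shell}
T_k^*\ge(\varepsilon-\varepsilon_f)/M .
\end{equation}
By \eqref{window}, the inter-event times have a positive lower bound. There is
therefore a last update time $t_N$, and necessarily $x(t_N)\in\Phi$.

Finally, apply Lemma~\ref{lem:sat} with $r=\varepsilon$, $\nu=\wh=\mu\varepsilon$
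and arbitrary $b$. It shows that the solution of
$\dot y=f(y,\kappa_\varepsilon(y))+w$ with $y(t_N)=x(t_N)$ never leaves $\Phi$.
Since $\kappa_\varepsilon=\kappa$ on $\Phi$, uniqueness of solutions gives
$x(t)=y(t)\in\Phi$ for all $t\ge t_N$.
\end{proof}

\begin{myrem}[On the switching time]
Algorithm~1 tests whether $x\in\Phi$ only at update times, whereas Section~2 of
\cite{had17} describes a switch at the first entrance into $\Phi$. That convention
is covered as well. The two trajectories agree up to the first entrance, which
occurs no later than $t_N$, and the last paragraph of the proof applies from that
moment.
\end{myrem}

\begin{myrem}[A self-triggered rule]
The rule $\Delta_k=T_k^*$ satisfies \eqref{window} and needs no measurements
between updates. It gives $T_k^*\le(1-\alpha)^kT_0^*$. Under the hypotheses of
Theorem~\ref{thm:main} with $x(t_0)\notin\Phi$, inequality \eqref{shell} then
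bounds the number of OCPs by
\[
N\le1+\frac{\ln\bigl(MT_0^*/(\varepsilon-\varepsilon_f)\bigr)}
{\ln\bigl(1/(1-\alpha)\bigr)} .
\]
The state may, however, stray further from its prediction than under Algorithm~1.
\end{myrem}

\section{Illustrative example}
Consider $\dot x=x+u+w$ with $\U=[-2,2]$ and $t_0=0$. Take $Q=2$, $R=\frac12$,
$K=-2$ and $P_f=\varepsilon=1$. Then \eqref{local} holds, and $L=\mu=1$. Since
$u\ge-2$, the OCP with initial state $x$ and horizon $T$ is feasible only if
\begin{equation}\label{reach}
x\le2-(2-\varepsilon_f)e^{-T}.
\end{equation}
Let $T_0=\ln2$ and $x(0)=1+\varepsilon_f/2$, so that equality holds in
\eqref{reach}. The only feasible control is $u^*\equiv-2$, and $T_0^*=T_0$. For
the constant disturbance $w\equiv c\wt$ and an update at $t_1=\Delta\le T_0$, we
find
\begin{equation}\label{state}
x(t_1)=2-\tfrac12(2-\varepsilon_f)e^{\Delta}
+\tfrac12c(1-\alpha)\varepsilon_f(e^\Delta-1).
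\end{equation}

First take $c=1$, $\alpha=0.5$, $\varepsilon_f=0.9$ and $\Delta=T_0$. Then
$x(t_1)=1.125$. The prediction error $0.225$ exceeds the threshold $0.05$ in
\eqref{threshold}, and the candidate of \cite{had17} is inadmissible because
$Kx(t_1)=-2.25$. The saturated candidate applies $u=-1.8$ and reaches $\Phi_f$
after the time $\ln\frac43$, which is less than $T_1=\ln\sqrt2$.

Next let $c>1$. By \eqref{reach} and \eqref{state}, feasibility at $t_1$ requires
\[
c(1-\alpha)\varepsilon_f(e^\Delta-1)
\le(2-\varepsilon_f)(e^\Delta-e^{\alpha\Delta}).
\]
If $2/(1+c)<\varepsilon_f<1$, comparison of the derivatives at $\Delta=0$ shows
that this fails for all small $\Delta>0$. Hence in Theorem~\ref{thm:feas}, which
allows any $\Delta_k\in(0,T_k^*]$, the bound $\wt$ cannot be multiplied by a
universal constant greater than one.

\section{Conclusions}
In this paper, we proved the convergence theorem of \cite{had17} with its original
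disturbance bound and convergence time. Saturating the local controller in the
control candidate reduces recursive feasibility to the estimate \eqref{chain}, and
the event-triggered strategy enters only through \eqref{window}. As in
\cite{had17}, the plant is globally Lipschitz in the state and has no state
constraints. Without these hypotheses, a test on the prediction error may still be
needed.

\appendix
\section{Proof of Lemma~\ref{lem:local}}
Choose $K$ so that $A_c=A+BK$ is Hurwitz, and let $P_f\succ0$ solve
$A_c^\tr P_f+P_fA_c=-Q_K$. Since $f(x,Kx)=A_cx+o(|x|)$ as $x\to0$,
\[
2x^\tr P_ff(x,Kx)=-x^\tr Q_Kx+o(|x|^2).
\]
As $Q_K\succ0$ and $0$ is an interior point of $\U$, both conditions in
\eqref{local} hold for $|x|\le\varepsilon$ once $\varepsilon>0$ is small
enough.\qed

\begin{thebibliography}{99}
\bibitem{mm} H.~Michalska and D.~Q. Mayne. Robust receding horizon control of
constrained nonlinear systems. \emph{IEEE Transactions on Automatic Control},
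38(11):1623--1633, 1993.

\bibitem{had15} K.~Hashimoto, S.~Adachi, and D.~V. Dimarogonas. Time-constrained
event-triggered model predictive control for nonlinear continuous-time systems.
In \emph{Proceedings of the IEEE Conference on Decision and Control}, Osaka, 2015.

\bibitem{had17} K.~Hashimoto, S.~Adachi, and D.~V. Dimarogonas. Event-triggered
intermittent sampling for nonlinear model predictive control. \emph{Automatica},
81:148--155, 2017. arXiv:1703.05088.

\bibitem{sun19} Z.~Sun, L.~Dai, K.~Liu, D.~V. Dimarogonas, and Y.~Xia. Robust
self-triggered MPC with adaptive prediction horizon for perturbed nonlinear
systems. \emph{IEEE Transactions on Automatic Control}, 64(11), 2019.

\bibitem{hu} X.~Hu, H.~Yu, F.~Hao, and Y.~Luo. Event-triggered dual-mode
predictive control for constrained nonlinear systems with continuous/intermittent
detection. \emph{Nonlinear Analysis: Hybrid Systems}, 2022.

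\bibitem{sun22} Z.~Sun, C.~Li, J.~Zhang, and Y.~Xia. Dynamic event-triggered MPC
with shrinking prediction horizon and without terminal constraint.
\emph{IEEE Transactions on Cybernetics}, 52(11):12140--12149, 2022.

\bibitem{onoue} Y.~Onoue, K.~Hashimoto, and A.~Wachi. Learning-based
event-triggered MPC with Gaussian processes under terminal constraints.
arXiv:2110.12214.

\bibitem{ks} N.~N. Krasovskii and A.~I. Subbotin. \emph{Game-Theoretical Control
Problems}. Springer, 1988.

\bibitem{clsw} F.~H. Clarke, Yu.~S. Ledyaev, R.~J. Stern, and P.~R. Wolenski.
\emph{Nonsmooth Analysis and Control Theory}. Springer, 1998.

\bibitem{cw} F.~H. Clarke and P.~R. Wolenski. Control of systems to sets and their
interiors. \emph{Journal of Optimization Theory and Applications}, 88:3--23, 1996.

\bibitem{cs} P.~Cannarsa and C.~Sinestrari. \emph{Semiconcave Functions,
Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.

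\bibitem{ca} H.~Chen and F.~Allg\"ower. A quasi-infinite horizon nonlinear model
predictive control scheme with guaranteed stability. \emph{Automatica},
34(10):1205--1217, 1998.
\end{thebibliography}

\end{document}
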